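\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\MM{\mathbb M}
\newcommand\FF{\mathfrak F}

\begin{document}

\title{Fourier duality between the confluent hypergeometric and the hypergeometric point processes, and the spherical transform on the infinite-dimensional unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic analysis on $U(\infty)$ produces two families of determinantal processes: the decomposing measures of the Hua--Pickrell measures, with parameter $s$, and the spectral measures of the representations $T_{zw}$. We show that they are Fourier dual when $s=z+\bar w$, $\re s>-1/2$. The Fourier transform on the line takes the confluent hypergeometric kernel, in a suitable gauge, to the particle--hole transform of the hypergeometric kernel. For $z,w\notin\Z$ we compute the spherical transform between the two $L_2$ spaces and prove that it takes the Hua--Pickrell diffusion to the Borodin--Olshanski dynamics. The unitary transform exists for every Jack parameter $\theta>0$, provided $z,w\notin\Z+\theta\Z$.
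\end{abstract}

\section{Introduction}

Harmonic analysis of class functions on $U(N)$ has three ingredients: Weyl's measure on conjugacy classes, the Plancherel measure on signatures, and the Fourier transform between the two $L_2$ spaces. Borodin and Olshanski found the counterparts of the first two for $U(\infty)$. The Haar measure is replaced by the Hua--Pickrell measures, and conjugacy classes by ergodic components. The decomposing measure gives the determinantal process with the confluent hypergeometric kernel \cite{BO1}. The regular representation is replaced by Olshanski's representations $T_{zw}$, whose spectral measure gives the determinantal process with the hypergeometric kernel \cite{Ol1,BO2}. The two kernels came from separate asymptotic calculations. The introduction to \cite{Ol1} presents the two theories as parallel, the first being a simplified version of the second.

This paper supplies the third ingredient and shows that the parallel is a duality. The two kernels are one operator, written in position and in momentum variables (Theorem~\ref{t1}). The finite-dimensional Fourier transforms converge to a unitary operator between the two $L_2$ spaces, which is diagonal on Jack symmetric functions as long as these are square-integrable (Theorem~\ref{t2}). This holds for every Jack parameter $\theta>0$, that is, for circular Jacobi $\beta$-ensembles with any $\beta=2\theta$, although in general no group is available. For $\theta=1$ the operator is the spherical transform of $T_{zw}$ and has a closed formula on a total family (Theorem~\ref{t3}). It also identifies the Markov semigroups built on the two sides by Assiotis \cite{As1} and by Borodin and Olshanski \cite{BO3} (Theorem~\ref{t4}). We assume $\re(z+w)>-1/2$ throughout, and $z,w\notin\Z+\theta\Z$ in Theorems~\ref{t2}--\ref{t4}.

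The starting point is Bufetov's Palm hierarchy \cite{Buf}, which splits the range of the confluent hypergeometric kernel into orthogonal lines. The Fourier image of each line is spanned by a Gauss hypergeometric function. The momentum operator is tridiagonal in the resulting basis, and a Christoffel--Darboux summation produces the hypergeometric kernel. For the infinite particle systems the main step is Proposition~\ref{p:main}: the Fourier--Jack transform turns the removal of a row and a column of a matrix into the branching rule for Jack polynomials. We reduce this to an identity between rational functions of $z,w$ and check it at large integers.

Several parts of the picture are known. Olshanski \cite{Ol1,Ol2} defined the $zw$-measures at level $N$ through Fourier coefficients of a square root of the Hua--Pickrell density. For $\theta=1$ the existence of an isomorphism between the two $L_2$ spaces is implicit in \cite{Ol1}, and Theorem~\ref{t3} uses the cocycle of that paper; see also Neretin \cite{Ner}. Gorbunov \cite{Gor} conjugated the confluent hypergeometric kernel to the indicator of an interval by a special transform depending on $s$, and made the Palm hierarchy explicit. Here the ordinary Fourier transform is used instead. Fourier transforms between families of orthogonal polynomials are classical, see \cite{Koe}. In the Laguerre--Meixner case, continuous and discrete dynamics have been intertwined by Markov kernels \cite{As3}.

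\section{Statement of the main results}

Fix $\theta>0$ and $z,w\in\mathbb C$, and set
\[
a=z+w,\qquad s=z+\bar w,\qquad \sigma=\re a=\re s>-1/2 .
\]
All powers and logarithms are principal, and $\Delta(h)=\prod_{i<j}(h_j-h_i)$.

\subsection{Hua--Pickrell measures}

On the unit circle we use three coordinates, $h\in\R$ and
\[
u=\frac{ih-1}{ih+1},\qquad v=\frac u{1-u}=\frac{ih-1}2 .
\]
Put
\[
f(u)=(1-u)^z(1-\bar u)^w=2^a(1+ih)^{-z}(1-ih)^{-w},\qquad F_N=\prod_{j=1}^Nf(u_j).
\]
Let $\tau_N$ be the Haar probability measure on the $N$-torus multiplied by $|\Delta(u)|^{2\theta}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\tau_N)$. We only consider symmetric functions on the torus. The circular Jacobi ensemble
\[
\PP^{(s)}_N=|F_N|^2\tau_N/\|F_N\|^2
\]
depends on $z,w$ only through $s$.

The Dixon--Anderson link takes a function $\varphi$ of $N$ variables to the function
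\[
\Lambda\varphi(x)=\frac{\Gamma((N+1)\theta)}{\Gamma(\theta)^{N+1}}
\int\varphi(h)\,\Delta(h)\Delta(x)^{1-2\theta}\prod_{i,j}|x_i-h_j|^{\theta-1}\,dh
\]
of $N+1$ variables. The integral is over $x_0<h_1<x_1<\dots<h_N<x_N$. This is a Markov kernel carrying $\PP^{(s)}_{N+1}$ to $\PP^{(s)}_N$. Hence there is a Markov chain $(h^{(N)})_{N\ge1}$ with marginals $\PP_N^{(s)}$ and backward transitions $\Lambda$. For $\theta=1$, $h^{(N)}$ is the spectrum of the $N\times N$ corner $H_N$ of an infinite Hermitian matrix with the Hua--Pickrell law $\mu^{(s)}$.

We use the known description of the boundary of this chain (\cite{OV,BO1} for $\theta=1$, \cite{AN,As2} in general). Almost surely the limit
\begin{equation}\label{zeta}
\zeta(t)=\lim_{N\to\infty}\prod_{j=1}^N\bigl(1-th^{(N)}_j/N\bigr)
\end{equation}
exists locally uniformly in $\mathbb C$, and $\zeta$ generates the tail $\sigma$-algebra up to null sets. The law of $\zeta$ is the \emph{decomposing measure} $\PP^{(s)}$. This random entire function is the Hua--Pickrell stochastic zeta function \cite{LV}. For $\theta=1$ the conditional law $\mu_{\zeta,k}$ of $H_k$ given $\zeta$ is determined by
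\[
\int e^{i\tr(XH)}\,d\mu_{\zeta,k}(H)=1/\det\zeta(iX),\qquad X=X^*.
\]

\subsection{The $zw$-measures}

A signature of length $N$ is a sequence of integers $\lambda_1\ge\dots\ge\lambda_N$. The Laurent--Jack polynomials $P_\lambda$ with parameter $\theta$, indexed by signatures, form an orthogonal basis of the symmetric functions in $L_2(\tau_N)$; see \cite[VI.10]{Mac}, where $\alpha=1/\theta$. For $\theta=1$ they are the characters of $U(N)$. Kadell's integral \cite{Kad}, in its form on the torus (\cite[Ch.~12]{For}, \cite{Ol2}), states that for $\re a>-1$
\begin{multline}\label{kadell}
\langle F_N,P_\lambda\rangle=(-1)^{|\lambda|}P_\lambda(1^N)\prod_{j=1}^N\frac{\Gamma(1+j\theta)}{\Gamma(1+\theta)}\\
\times\prod_{j=1}^N\frac{\Gamma(1+a+(j-1)\theta)}{\Gamma(1+z+(j-1)\theta-\lambda_j)\,\Gamma(1+w+(N-j)\theta+\lambda_j)} .
\end{multline}
The $zw$-measure at level $N$ is
\[
\MM^{zw}_N(\lambda)=\frac{|\langle F_N,P_\lambda\rangle|^2}{\|F_N\|^2\|P_\lambda\|^2}.
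\]
The branching rule
\[
\frac{P_\nu(u_1,\dots,u_N,1)}{P_\nu(1^{N+1})}=\sum_\lambda\widehat\Lambda(\nu,\lambda)\frac{P_\lambda(u_1,\dots,u_N)}{P_\lambda(1^N)}
\]
is a finite sum. It defines a Markov kernel $\widehat\Lambda$ carrying $\MM^{zw}_{N+1}$ to $\MM^{zw}_N$ \cite{Ol1,Ol2}. We obtain a second Markov chain $(\lambda^{(N)})_{N\ge1}$.

Its boundary is described by Okounkov and Olshanski \cite{OO2}. Almost surely, for every $k$,
\begin{equation}\label{voic}
\frac{P_{\lambda^{(N)}}(u_1,\dots,u_k,1^{N-k})}{P_{\lambda^{(N)}}(1^N)}\longrightarrow\prod_{j=1}^k\Phi_\omega(u_j)
\end{equation}
uniformly on the torus, and the Taylor coefficients at $(1,\dots,1)$ converge as well. Here $\omega=(\alpha^\pm_j,\beta^\pm_j,\gamma^\pm)$ is the collection of Voiculescu parameters and
\[
\Phi_\omega(u)=\prod_{\pm}e^{\gamma^\pm(u^{\pm1}-1)}\prod_j\frac{1+\beta_j^\pm(u^{\pm1}-1)}{(1-\alpha_j^\pm(u^{\pm1}-1)/\theta)^\theta}.
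\]
The point $\omega$ generates the tail $\sigma$-algebra up to null sets. Its law is the \emph{spectral measure} $\MM^{zw}$. For $\theta=1$ the functions $\det\Phi_\omega(g)$ are the extreme characters of $U(\infty)$.

\subsection{The two correlation kernels}

Let $\theta=1$. Set
\begin{gather*}
A_s(x)=e^{-ix}{}_1F_1(s+1;2\sigma+2;2ix),\qquad B_s(x)=e^{-ix}{}_1F_1(s;2\sigma+1;2ix),\\
c_s=\frac{|\Gamma(s+1)|^2}{\pi\Gamma(2\sigma+1)\Gamma(2\sigma+2)},\qquad \psi_{z,w}(x)=(-2ix)^z(2ix)^w,\\
\Pi_{z,w}(x,y)=c_s\,\psi_{z,w}(x)\overline{\psi_{z,w}(y)}\;\frac{xA_s(x)B_s(y)-yA_s(y)B_s(x)}{x-y}.
\end{gather*}
The modulus $|\psi_{z,w}|$ depends only on $s$, and the phase of $\psi_{z,w}$ does not affect correlation functions. Up to this phase, $\Pi_{z,w}$ is the confluent hypergeometric kernel of \cite[Theorem~2.1]{BO1} after the change of variable $x\mapsto1/x$. It is a correlation kernel for the zeros of $\zeta$. It induces an orthogonal projection in $L_2(\R)$ \cite{Buf,Gor}.

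We turn to the second kernel. Let $I=(-\frac12,\frac12)$. For $n\ge0$ and $\xi\in\mathbb C\setminus\bar I$ set
\begin{gather*}
S_n(\xi)=(\xi-\tfrac12)^{-n-1}\biggl(\frac{\xi+\frac12}{\xi-\frac12}\biggr)^{w}
{}_2F_1\biggl[\genfrac{}{}{0pt}{}{a+n+1,\ \bar s+n+1}{2\sigma+2n+2}\biggm|\frac1{\frac12-\xi}\biggr],\\
k_n=\frac{|\Gamma(s+n+1)\Gamma(a+n+1)|^2}{\Gamma(2\sigma+2n+1)\Gamma(2\sigma+2n+2)},\qquad
R(\xi)=\xi S_0(\xi)-\frac{k_1}{k_0}S_1(\xi).
\end{gather*}
Let $W(\xi)=(\frac12-\xi)^{-z}(\frac12+\xi)^{-w}$, and denote the jump of a function across the real axis by
\[
[Y](\xi)=\frac{Y(\xi-i0)-Y(\xi+i0)}{2\pi i},\qquad \xi\in\R\setminus\{\pm\tfrac12\}.
\]
Define
\begin{equation}\label{hyp}
K^\circ(\xi,\eta)=k_0\,\frac{[WR](\xi)\,\overline{[WS_0](\eta)}-[WS_0](\xi)\,\overline{[WR](\eta)}}{\xi-\eta}.
\end{equation}
Put $K_{zw}(\xi,\eta)=K^\circ(\xi,\eta)$ for $\xi\notin I$, and $K_{zw}(\xi,\eta)=-K^\circ(\xi,\eta)$ for $\xi\in I$.

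Up to conjugation by a function of modulus one, $K_{zw}$ is the hypergeometric kernel of \cite[Theorem~10.1]{BO2} with $z'=\bar z$, $w'=\bar w$. By that theorem it is a correlation kernel, under $\MM^{zw}$, for the configuration
\[
\{\pm(\tfrac12+\alpha_j^\pm)\}\cup\{\pm(\tfrac12-\beta_j^\pm)\},
\]
the points $\pm\frac12$ being omitted.

\begin{remark}
In \cite{BO2} the kernel is written in four blocks. The outer functions used there are $S_{\rm out}=k_0S_0$ and $R_{\rm out}$. The latter differs from $R$ by a real multiple of $S_0$, which does not change the kernel; our choice is regular at $\sigma=0$. The inner functions are the jumps across $I$ of the outer ones, multiplied by $|W|^2$; see also \cite{BD}. Formula \eqref{hyp} combines the four blocks, since $[WS_0]=[W]S_0$ outside $I$ and $[WS_0]=W[S_0]$ on $I$, and likewise for $R$.
\end{remark}

We normalize the Fourier transform by
\[
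\mathcal F\varphi(\xi)=\pi^{-1/2}\int_\R\varphi(x)e^{-2ix\xi}\,dx .
\]

\begin{theorem}\label{t1}
Let $\re(z+w)>-1/2$ and $\widehat\Pi=\mathcal F\,\Pi_{z,w}\,\mathcal F^{-1}$. Then
\[
K_{zw}=\chi_{\R\setminus I}\,\widehat\Pi+\chi_I\,(1-\widehat\Pi),
\]
as an equality of operators compressed to any compact subset of $\R\setminus\{\pm\frac12\}$.
\end{theorem}

Thus one projection describes both processes. The first process records positions of free fermions. The second records the occupied momenta outside $I$ and the vacant momenta inside $I$.

\subsection{The spherical transform}

Let $\theta>0$ be arbitrary and assume $z,w\notin\Z+\theta\Z$. By \eqref{kadell} we may define
\begin{equation}\label{FN}
\FF_N\varphi(\lambda)=\frac{\langle\varphi F_N,P_\lambda\rangle}{\langle F_N,P_\lambda\rangle}.
\end{equation}
By Parseval's identity, $\FF_N$ is a unitary operator from $L_2(\PP_N^{(s)})$ onto $L_2(\MM_N^{zw})$.

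Let $Q_\mu$ be the dual Jack polynomials, so that the Cauchy identity reads
\[
\prod_{i,j}(1-v_it_j)^{-\theta}=\sum_\mu P_\mu(v)Q_\mu(t).
\]
For a power series $G(t)=1+O(t)$ define $P_\mu[G]$ by $\prod_jG(t_j)=\sum_\mu P_\mu[G]Q_\mu(t)$. This is a polynomial in the coefficients of $G$. Put
\begin{gather*}
G_\zeta(t)=e^{-t/2}\,\zeta\Bigl(\frac{it}{2\theta}\Bigr)^{-\theta},\qquad
\widehat G_\omega(t)=(1+t)^w\,\Phi_\omega(1+t),\\
(b)_\mu=\prod_{(i,j)\in\mu}\bigl(b+j-1-(i-1)\theta\bigr).
\end{gather*}

\begin{theorem}\label{t2}
Let $\theta>0$, $\re(z+w)>-1/2$ and $z,w\notin\Z+\theta\Z$. There is a unique unitary operator $\FF$ from $L_2(\PP^{(s)})$ onto $L_2(\MM^{zw})$ with the following property: if $\varphi_N(h^{(N)})\to\Psi(\zeta)$ in mean square, then $\FF_N\varphi_N(\lambda^{(N)})\to\FF\Psi(\omega)$ in mean square. On a dense subspace it is given by
\begin{equation}\label{dense}
\FF\,\E\bigl[\varphi(h^{(n)})\,\big|\,\zeta\bigr]=\E\bigl[\FF_n\varphi(\lambda^{(n)})\,\big|\,\omega\bigr],
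\qquad n\ge1,\quad\varphi\in L_2(\PP_n^{(s)}).
\end{equation}
For every partition $\mu$ with $\mu_1<\sigma+1/2$ we have
\begin{equation}\label{jack}
\FF\,P_\mu[G_\zeta]=\frac{P_\mu[\widehat G_\omega]}{(-z-w)_\mu}.
\end{equation}
\end{theorem}

For the unitary group there is a closed formula that needs no moment condition. Powers of matrices are understood in the sense of functional calculus.

\begin{theorem}\label{t3}
Let $\theta=1$, $\re(z+w)>-1/2$ and $z,w\notin\Z$. Let $X$ be a Hermitian $k\times k$ matrix and $g=(iX-1)(iX+1)^{-1}$. Then $\FF$ takes the function
\[
\zeta\mapsto\int\det\bigl[(iX+iH)^z(-iX-iH)^w\bigr]\,d\mu_{\zeta,k}(H)
\]
to the function
\[
\omega\mapsto\det\bigl[(1+iX)^z(1-iX)^w\,\Phi_\omega(g)\bigr].
\]
As $k$ and $X$ vary, both families are total. Moreover, $\FF$ is the spherical transform of $T_{zw}$: it is the restriction to the $U(\infty)$-invariant vectors of the isomorphism that decomposes $T_{zw}$ into irreducible representations and sends the distinguished vector to the field of unit spherical vectors.
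\end{theorem}

\subsection{Markov dynamics}

Let $\theta=1$ and $z,w\notin\Z$. Denote by $p_t^{(s)}$ the transition density of the diffusion on $\R$ with generator
\[
(1+h^2)\,\partial_h^2+2(\im s-h\re s)\,\partial_h .
\]
Denote by $\hat p_t^{\,z,w}$ the transition function of the process on $\Z$ that jumps from $l$ to $l+1$ at rate $|l-z|^2$ and to $l-1$ at rate $|l+w|^2$. With $l_j=\lambda_j+N-j$ and suitable constants $d_N,\hat d_N$, the kernels
\begin{equation}\label{KM}
e^{d_Nt}\frac{\Delta(h')}{\Delta(h)}\det\bigl[p_t^{(s+N-1)}(h_i,h_j')\bigr],\qquad
e^{\hat d_Nt}\frac{\Delta(l')}{\Delta(l)}\det\bigl[\hat p_t^{\,z+N-1,w}(l_i,l_j')\bigr]
\end{equation}
define Markov semigroups $\mathcal T_N(t)$ and $\widehat{\mathcal T}_N(t)$.

By \cite{As1} and \cite{BO3} respectively, these induce Feller semigroups $\mathcal T^{(s)}(t)$ and $\widehat{\mathcal T}^{zw}(t)$ on the two boundaries, with invariant measures $\PP^{(s)}$ and $\MM^{zw}$. The first is characterized by
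\begin{equation}\label{bdry}
\mathcal T^{(s)}(t)\,\E[\varphi(h^{(N)})|\zeta]=\E[\mathcal T_N(t)\varphi(h^{(N)})|\zeta],
\end{equation}
and the second by the same relation for $\lambda^{(N)}$ and $\omega$. Both extend to contraction semigroups in $L_2$.

\begin{theorem}\label{t4}
Let $\theta=1$, $\re(z+w)>-1/2$ and $z,w\notin\Z$. Then for all $t\ge0$
\[
\FF\,\mathcal T^{(s)}(t)\,\FF^{-1}=\widehat{\mathcal T}^{zw}(t).
\]
\end{theorem}

The spectral side is unchanged by $z\mapsto\bar z$, while $s$ is changed. This gives a hidden symmetry of the decomposing measures.

\begin{corollary}
Fix $\sigma>-1/2$.
\begin{enumerate}
\item For $\theta=1$, the $L_2$ semigroups $\mathcal T^{(s)}$ with $\re s=\sigma$ and $\widehat{\mathcal T}^{zw}$ with $\re(z+w)=\sigma$, $z,w\notin\Z$, are all unitarily equivalent.
\item For $\theta>0$ and partitions with $\mu_1,\nu_1<\sigma+1/2$, the quantity
\[
\frac1{(-\bar s)_\mu(-s)_\nu}\int P_\mu[G_\zeta]\,\overline{P_\nu[G_\zeta]}\,d\PP^{(s)}
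\]
is constant on the line $\re s=\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $s,s'$ on this line, choose $z,w\notin\Z+\theta\Z$ with $z+\bar w=s$ and $\bar z+\bar w=s'$. This is possible because $\re z$ is free. The pairs $(z,w)$ and $(\bar z,w)$ have the same spectral measure by \eqref{kadell}. They also have the same jump rates and the same series $\widehat G_\omega$. Their values of $a$ are $\bar s'$ and $\bar s$. Apply Theorem~\ref{t4} and formula \eqref{jack} to both pairs.
\end{proof}

\section{The proof of Theorem~\ref{t1}}

We first write the Palm hierarchy of \cite{Buf} in our gauge. Set
\[
e_n=\sqrt{c_{s+n}}\;\psi_{z+n,w}\,A_{s+n},\qquad n\ge0 .
\]

\begin{proposition}\label{p:palm}
The functions $e_n$ form an orthonormal basis of the range of $\Pi_{z,w}$.
\end{proposition}

\begin{proof}
Comparison of Taylor coefficients gives
\[
B_s=A_s-\frac{2ix(\bar s+1)}{(2\sigma+1)(2\sigma+2)}B_{s+1},\qquad
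A_s=B_{s+1}+\frac{2ix(s+1)}{(2\sigma+2)(2\sigma+3)}A_{s+1}.
\]
Substitute these in turn into the numerator of $\Pi_{z,w}$ and use $\psi_{z+1,w}=-2ix\psi_{z,w}$. The result is the kernel form of Bufetov's Palm identity,
\[
\Pi_{z,w}(x,y)=e_0(x)\overline{e_0(y)}+\Pi_{z+1,w}(x,y).
\]
A nonnegative difference of two orthogonal projections is an orthogonal projection. Iterating, we see that the $e_n$ are orthonormal and lie in the range of $\Pi_{z,w}$.

It remains to show that $\Pi_{z+n,w}\to0$ weakly. For large $n$ the power series give $|A_{s+n}(x)|,|B_{s+n}(x)|\le e^{3|x|}$ for $x\in\mathbb C$. The constants $c_{s+n}$ decay faster than any geometric sequence. Hence the kernels $\Pi_{z+n,w}$ tend to zero locally uniformly. This suffices, since the operators have norm at most one.
\end{proof}

\begin{proposition}\label{p:four}
We have $\mathcal Fe_n=\epsilon_n\sqrt{k_n}\,[WS_n]$ with constants $|\epsilon_n|=1$.
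\end{proposition}

\begin{proof}
Let $b(\eta)$ be the multiple of $(\frac12+\eta)^s(\frac12-\eta)^{\bar s}$ with integral $1$ over $I$. Euler's integral representations give
\begin{gather*}
A_s(x)=\int_Ie^{2ix\eta}\,b(\eta)\,d\eta,\\
\int_I(\xi-\eta)^{-1-a}\,b(\eta)\,d\eta=(\xi-\tfrac12)^{-z}(\xi+\tfrac12)^{-w}S_0(\xi).
\end{gather*}
The second formula holds for $\xi>\frac12$, and so on $\mathbb C\setminus(-\infty,\frac12]$. For $\pm\im\xi>0$ its right-hand side equals $e^{\mp i\pi z}W(\xi)S_0(\xi)$.

For $\varepsilon>0$ and $t\in\R$, two gamma integrals give
\begin{multline*}
\int_\R\psi_{z,w}(x)e^{-2ixt-2\varepsilon|x|}\,dx\\
=\frac{\Gamma(1+a)}{2i}\Bigl(e^{-i\pi z}(t-i\varepsilon)^{-1-a}-e^{i\pi z}(t+i\varepsilon)^{-1-a}\Bigr).
\end{multline*}
By Fubini's theorem,
\[
\mathcal F\bigl(e^{-2\varepsilon|x|}e_0\bigr)(\xi)=\sqrt{\pi c_s}\,\Gamma(1+a)\,\frac{(WS_0)(\xi-i\varepsilon)-(WS_0)(\xi+i\varepsilon)}{2\pi i}.
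\]
As $\varepsilon\to0$, the left-hand side converges in $L_2$ and the right-hand side converges pointwise off $\pm\frac12$. Since $\pi c_s|\Gamma(1+a)|^2=k_0$, the case $n=0$ follows. Replacing $z$ by $z+n$ turns $WS_0$ into $(-1)^nWS_n$ and $k_0$ into $k_n$.
\end{proof}

\begin{proposition}\label{p:rec}
Put $S_{-1}=R$. The functions $S_n$ are real on $\R\setminus\bar I$, and there are real numbers $b_n$ such that
\begin{equation}\label{rec}
\xi S_n=S_{n-1}+b_nS_n+\frac{k_{n+1}}{k_n}S_{n+1},\qquad n\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Write $p=a+n+1$, $q=\bar s+n+1$, $r=2\sigma+2n+2$ and $t=1/(\frac12-\xi)$, and let $F={}_2F_1$. Then
\[
r-p=\bar p,\qquad r-q=\bar q,\qquad r-p-q=\bar w-w,\qquad 1-t=\frac{\xi+\frac12}{\xi-\frac12}.
\]
Euler's transformation $F(p,q;r;t)=(1-t)^{r-p-q}F(r-p,r-q;r;t)$ therefore shows that $S_n$ is real.

For $n=0$, relation \eqref{rec} holds with $b_0=0$ by the definition of $R$. For $n\ge1$ we use Gauss's relation
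\[
F(p,q;r;t)-F(p,q-1;r-1;t)=\frac{p(r-q)}{r(r-1)}\,t\,F(p+1,q;r+1;t).
\]
Applying it three times, we find for some constant $b$ that
\begin{multline*}
F(p-1,q-1;r-2;t)=(1-bt)F(p,q;r;t)\\
-\frac{pq(r-p)(r-q)}{(r-1)r^2(r+1)}\,t^2F(p+1,q+1;r+2;t).
\end{multline*}
The last fraction equals $k_{n+1}/k_n$, so this is \eqref{rec}. The number $b_n$ is real because all the other terms are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $J\subset\R\setminus\{\pm\frac12\}$ be a finite union of compact intervals. We must show that $\widehat\Pi=\chi_I+K^\circ$ on $L_2(J)$.

Put $y_n=[WS_n]$ for $n\ge-1$. Near $J$, each $y_n$ is a real analytic function with real values, multiplied by a smooth factor independent of $n$. This factor is $W$ on $I$ and $[W]$ outside. So the numerator in \eqref{hyp} vanishes on the diagonal, and $K^\circ$ is smooth on $J\times J$.

By Propositions~\ref{p:palm} and~\ref{p:four}, the functions $\sqrt{k_n}\,y_n$, $n\ge0$, form an orthonormal basis of the range of $\widehat\Pi$. The $y_n$ satisfy \eqref{rec}, whence
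\begin{gather*}
(\xi-\eta)\sum_{n=0}^{M-1}k_ny_n(\xi)\overline{y_n(\eta)}=Y_0(\xi,\eta)-Y_M(\xi,\eta),\\
Y_n(\xi,\eta)=k_n\Bigl(y_{n-1}(\xi)\overline{y_n(\eta)}-y_n(\xi)\overline{y_{n-1}(\eta)}\Bigr).
\end{gather*}
An orthonormal sequence tends weakly to zero, and $k_M/k_{M-1}\to1/16$. Hence $Y_M\to0$ in the weak operator topology. Also $Y_0=(\xi-\eta)K^\circ$. It follows that the bounded operator $\chi_J(\widehat\Pi-K^\circ)\chi_J$ commutes with multiplication by $\xi$. It is therefore multiplication by some $m\in L_\infty(J)$.

To find $m$ we move a test function to infinity in the position variable. Let
\[
E(x)=e^{-ix}(-2ix)^{-s}/\Gamma(\bar s+1),\qquad E^*(x)=\overline{E(\bar x)}.
\]
As $\re x\to+\infty$ in a horizontal strip, the standard asymptotics of ${}_1F_1$ give
\begin{align*}
B_s(x)&=\Gamma(2\sigma+1)E(x)+O(|x|^{-\sigma-1}),\\
2xA_s(x)&=i\,\Gamma(2\sigma+2)\bigl(E(x)-E^*(x)\bigr)+O(|x|^{-\sigma-1}).
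\end{align*}
On the real axis $|\psi_{z,w}E|=|\Gamma(s+1)|^{-1}$. Consequently
\[
\Pi_{z,w}(x+T,y+T)\longrightarrow\frac{\sin(x-y)}{\pi(x-y)},\qquad T\to+\infty,
\]
locally uniformly; near the diagonal we use Cauchy's estimates in the strip. The norms being bounded, the shifted operators converge weakly to the sine projection $\mathcal F^{-1}\chi_I\mathcal F$.

Take $\varphi\in L_2(J)$ and let $\varphi_T=e^{-2iT\xi}\varphi$. We have just shown that $(\widehat\Pi\varphi_T,\varphi_T)\to\int_I|\varphi|^2$. By the Riemann--Lebesgue lemma, $(K^\circ\varphi_T,\varphi_T)\to0$. The difference of these two quantities equals $\int m|\varphi|^2$ for all $T$. Thus $m=\chi_I$ on $J$.
\end{proof}

\section{The proof of Theorem~\ref{t2}}

We need two results of Okounkov and Olshanski \cite{OO1}. In both, $\mu$ is a partition with at most $N$ parts. The first is the integral representation
\begin{equation}\label{coh1}
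\Lambda\,\frac{P_\mu(v)}{(N\theta)_\mu}=\frac{P_\mu(v)}{((N+1)\theta)_\mu}.
\end{equation}
It is stated there in the coordinate $h$. The link commutes with real affine maps, and the identity is polynomial in the coefficients of such a map. So it also holds in the coordinate $v$.

The second is the binomial formula
\begin{equation}\label{binom}
\frac{P_\lambda(1+t_1,\dots,1+t_N)}{P_\lambda(1^N)}\prod_{j=1}^N(1+t_j)^w=\sum_\mu\frac{P^*_\mu(\lambda+w)}{(N\theta)_\mu}\,Q_\mu(t).
\end{equation}
Here $\lambda+w=(\lambda_1+w,\dots,\lambda_N+w)$, and $P^*_\mu$ is the shifted Jack polynomial, whose value does not change when zeros are appended to its argument. The formula is proved in \cite{OO1} when $\lambda+w$ is a partition. It extends to all $w$ because every Taylor coefficient is polynomial in $w$. Setting $t_{N+1}=0$ in the formula at level $N+1$ gives
\begin{equation}\label{coh2}
\sum_\lambda\widehat\Lambda(\nu,\lambda)\frac{P_\mu^*(\lambda+w)}{(N\theta)_\mu}=\frac{P^*_\mu(\nu+w)}{((N+1)\theta)_\mu}.
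\end{equation}

In this section $z$ and $w$ will vary. We use \eqref{FN} whenever its numerator converges absolutely and its denominator is nonzero. For fixed $\lambda$, the denominator is nonzero if $z,w\notin\Z+\theta\Z$, and also if $z,w$ are large positive integers. A rational function that vanishes at all pairs of large positive integers is zero.

\begin{proposition}\label{p:cap}
Let $\mu$ have at most $N$ parts, $\mu_1<\re a+1$, and $\langle F_N,P_\lambda\rangle\ne0$. Then
\[
\bigl(\FF_NP_\mu(v)\bigr)(\lambda)=P^*_\mu(\lambda+w)/(-a)_\mu .
\]
\end{proposition}

\begin{proof}
All factors of $(-a)_\mu$ have negative real part, so $(-a)_\mu\ne0$.

Write $\prod_{i=1}^N(1-u_i)^{-b}=\sum_\kappa q_\kappa(b)P_\kappa(u)$, the sum being over partitions. For $M\ge N$ we have
\[
\prod_{i=1}^N\prod_{j=1}^M\bigl(1-u_i(1+t_j)\bigr)^{-\theta}=\prod_{i=1}^N(1-u_i)^{-M\theta}\prod_{i,j}(1-v_it_j)^{-\theta}.
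\]
Expand both sides by the Cauchy identity. On the left use \eqref{binom} with $w=0$ and $Q_\kappa(1^M)=q_\kappa(M\theta)$. The coefficients of $Q_\mu(t)$ give, for $b=M\theta$,
\[
\sum_\kappa q_\kappa(b)P^*_\mu(\kappa)P_\kappa(u)=(b)_\mu\,P_\mu(v)\prod_{i=1}^N(1-u_i)^{-b}.
\]
Both sides are power series in $u$ with coefficients polynomial in $b$, so the identity holds for all $b$.

If $z,w$ are positive integers, then $f(u)=(-u)^{-w}(1-u)^a$. For $b=-a$ and $\mu_1\le a$ both sides above are polynomials. Multiplying them by $\prod(-u_i)^{-w}$ proves the proposition in this case.

In general, $P_\mu(v)F_N$ is the product of the fixed polynomial $P_\mu(v)\prod(1-u_i)^{\mu_1}$ and the function $F_N$ with parameters $(z-\mu_1,w)$. By \eqref{kadell}, $(\FF_NP_\mu(v))(\lambda)$ is therefore a rational function of $z,w$. The general case follows.
\end{proof}

Let $m_N=F_N\tau_N/\langle F_N,1\rangle$. This is a complex measure of total mass one, and
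\[
\FF_N\varphi(\lambda)=m_N(\varphi\overline{P_\lambda})/m_N(\overline{P_\lambda}).
\]
On the torus, $\overline{P_\lambda}$ is again a Laurent polynomial.

\begin{proposition}\label{p:rat}
For each symmetric Laurent polynomial $G$ in $N+1$ variables there is a symmetric Laurent polynomial $\Lambda^*G$ in $u_1,\dots,u_N$, with coefficients in the field $\mathbb C(z,w)$, such that
\[
m_{N+1}(G\cdot\Lambda\varphi)=m_N(\varphi\cdot\Lambda^*G),\qquad\varphi\in L_1(|m_N|).
\]
This holds when $\re a>-1/2$ and $z,w\notin\Z+\theta\Z$, and when $z,w$ are positive integers.
\end{proposition}

\begin{proof}
We use the Dixon--Anderson change of variables, in a form close to that of Forrester and Rains \cite{FR}. Put $p=1+z+N\theta$ and $q=1+w+N\theta$. Up to constants, the densities of $m_{N+1}$ and $m_N$ are
\[
\Delta(x)^{2\theta}\prod_i(1+ix_i)^{-p}(1-ix_i)^{-q},\qquad
\Delta(h)^{2\theta}\prod_j(1+ih_j)^{\theta-p}(1-ih_j)^{\theta-q}.
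\]
For fixed $h$, the interlacing sequences $x$ correspond bijectively to the points $(b,r)\in\R\times(0,\infty)^N$ by
\begin{equation}\label{pf}
\frac{\prod_i(t-x_i)}{\prod_j(t-h_j)}=t-b-\sum_jr_j\,\frac{1+th_j}{t-h_j}.
\end{equation}
Put $\rho=1+\sum r_j$. The residues, the value at $t=i$, and the Jacobian of the coefficients of $\prod(t-x_i)$ give respectively
\begin{gather*}
\prod_{i,j}|x_i-h_j|=\Delta(h)^2\prod_jr_j(1+h_j^2),\qquad
\frac{\prod_i(1+ix_i)}{\prod_j(1+ih_j)}=\rho+ib,\\
\Delta(x)\,dx=\Delta(h)\prod_j(1+h_j^2)\,db\,dr .
\end{gather*}
The second identity also holds for principal logarithms, because interlacing gives $|\sum\arctan x_i-\sum\arctan h_j|<\pi/2$.

With $c=b/\rho$, it follows that $m_{N+1}(dx)\Lambda(x,dh)=m_N(dh)\,\varpi(dc,dr)$. Here $\varpi$ is the finite complex measure of mass one proportional to
\[
(1+ic)^{-p}(1-ic)^{-q}\,dc\;\cdot\;\rho^{1-p-q}\prod_jr_j^{\theta-1}\,dr_j .
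\]
The beta integrals of Cauchy and Dirichlet give, for nonnegative integers $k,l,n_j$,
\begin{equation}\label{mom}
\int\frac{\prod_j(r_j/\rho)^{n_j}}{(1+ic)^k(1-ic)^l}\,d\varpi
=\frac{(p+q-1)_{k+l}}{2^{k+l}(p)_k(q)_l}\cdot\frac{\prod_j(\theta)_{n_j}}{(p+q-1)_{n_1+\dots+n_N}} .
\end{equation}
This is rational in $z,w$ and has no poles at the parameters considered.

Let $u_i'$, $u_j$, $y$ be the points of the circle corresponding to $x_i$, $h_j$, $t$. Then \eqref{pf} becomes
\[
\frac{\prod_i(y-u_i')}{\prod_j(y-u_j)}=\frac1{\rho+ib}\biggl(1+y-ib(1-y)+(1-y)\sum_jr_j\frac{u_j+y}{u_j-y}\biggr).
\]
In particular $\prod u_i'=-\frac{1-ic}{1+ic}\prod u_j$. Recall that $1/\rho=1-\sum r_j/\rho$. We conclude that $G(u')$ is a Laurent polynomial in $u$ whose coefficients are fixed polynomials in $r_j/\rho$ and $(1\pm ic)^{-1}$. Define $\Lambda^*G=\int G(u')\,d\varpi$ and apply \eqref{mom}. The result is symmetric because $\varpi$ is symmetric in the $r_j$.
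\end{proof}

\begin{proposition}\label{p:main}
Under the assumptions of Theorem~\ref{t2}, we have $\FF_{N+1}\Lambda=\widehat\Lambda\,\FF_N$ on $L_2(\PP^{(s)}_N)$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $L_2(\PP_N^{(s)})\subset L_1(|m_N|)$. Fix a signature $\nu$ of length $N+1$. Proposition~\ref{p:rat} gives
\begin{gather*}
\FF_{N+1}\Lambda\varphi(\nu)-\widehat\Lambda\,\FF_N\varphi(\nu)=m_N(\varphi D),\\
D=\frac{\Lambda^*\overline{P_\nu}}{m_{N+1}(\overline{P_\nu})}-\sum_\lambda\widehat\Lambda(\nu,\lambda)\frac{\overline{P_\lambda}}{m_N(\overline{P_\lambda})}.
\end{gather*}
By \eqref{kadell}, $D$ is a symmetric Laurent polynomial with coefficients in $\mathbb C(z,w)$. It suffices to show that $D=0$ when $z,w$ are large positive integers.

For such $z,w$, Proposition~\ref{p:cap} at levels $N$ and $N+1$, together with \eqref{coh1} and \eqref{coh2}, gives
\[
\int P_\mu(v)\,F_N\,D\,d\tau_N=0\qquad\text{whenever }\mu_1\le a .
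\]
By triangularity of the Jack basis, these $P_\mu$ span the symmetric polynomials of degree at most $a$ in each $v_j$. We have $v^kf(u)=\pm u^{k-w}(1-u)^{a-k}$. So the products $P_\mu(v)F_N$ span all symmetric Laurent polynomials with exponents in $[-w,z]$. For large $z,w$ this space contains $\overline D$. Hence $\int|D|^2d\tau_N=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\varphi\in L_2(\PP_n^{(s)})$ and $N\ge n$. By the Markov property,
\[
\Lambda^{N-n}\varphi(h^{(N)})=\E\bigl[\varphi(h^{(n)})\,\big|\,h^{(N)},h^{(N+1)},\dots\bigr].
\]
This reverse martingale converges almost surely and in mean square to $\E[\varphi(h^{(n)})|\zeta]$. By Proposition~\ref{p:main} its transform is
\begin{equation}\label{mart}
\FF_N\Lambda^{N-n}\varphi=\widehat\Lambda^{N-n}\FF_n\varphi,
\end{equation}
which converges in the same way to $\E[\FF_n\varphi(\lambda^{(n)})|\omega]$. Since the $\FF_N$ are unitary, the two limits have equal norms. The spaces of functions $\E[\varphi(h^{(n)})|\zeta]$ increase with $n$. Thus \eqref{dense} defines a linear isometry on their union $\mathcal D$.

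Suppose that $\Psi\in L_2(\PP^{(s)})$ is orthogonal to $\mathcal D$. Since $\Psi(\zeta)$ is measurable with respect to the tail, the Markov property gives
\[
\E[\Psi(\zeta)\,|\,h^{(1)},\dots,h^{(n)}]=\E[\Psi(\zeta)\,|\,h^{(n)}]=0
\]
for all $n$, so $\Psi=0$. Hence $\mathcal D$ is dense. The $\FF_n$ are surjective, and the same argument for the second chain shows that $\FF\mathcal D$ is dense. So $\FF$ extends to a unitary operator.

Now let $\varphi_N(h^{(N)})\to\Psi(\zeta)$ in mean square, and take any $\Psi'=\E[\varphi(h^{(n)})|\zeta]\in\mathcal D$. Comparing $\varphi_N$ with $\Lambda^{N-n}\varphi$ and using \eqref{mart}, we get
\[
\limsup_{N\to\infty}\bigl\|\FF_N\varphi_N(\lambda^{(N)})-\FF\Psi(\omega)\bigr\|\le2\|\Psi-\Psi'\|.
\]
The right-hand side can be made arbitrarily small, which proves the limit property. That property implies \eqref{dense}, so $\FF$ is unique.

Finally let $\mu_1<\sigma+1/2$ and $\varphi_N=P_\mu(v)/(N\theta)_\mu$. The function $|f|^2|1-u|^{-2\mu_1}$ is integrable, so $\varphi_N\in L_2(\PP_N^{(s)})$. By \eqref{coh1}, $\varphi_N(h^{(N)})$ is a reverse martingale and converges in mean square. By \eqref{zeta}, almost surely for small $t$,
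\[
\prod_{j=1}^N\Bigl(1-\frac{t\,v^{(N)}_j}{N\theta}\Bigr)^{-\theta}\longrightarrow G_\zeta(t).
\]
Since $(N\theta)_\mu\sim(N\theta)^{|\mu|}$, the Cauchy identity shows that the limit of $\varphi_N(h^{(N)})$ is $P_\mu[G_\zeta]$. On the other side, Proposition~\ref{p:cap}, \eqref{binom} and \eqref{voic} give, almost surely,
\[
\FF_N\varphi_N(\lambda^{(N)})=\frac{P^*_\mu(\lambda^{(N)}+w)}{(-a)_\mu(N\theta)_\mu}\longrightarrow\frac{P_\mu[\widehat G_\omega]}{(-a)_\mu}.
\]
This proves \eqref{jack}.
\end{proof}

\section{The proofs of Theorems~\ref{t3} and~\ref{t4}}

In this section $\theta=1$ and $z,w\notin\Z$.

\begin{proof}[Proof of Theorem~\ref{t3}]
Regard $F_k(U)=\det f(U)$ as a class function on $U(k)$, and let $U=(iH-1)(iH+1)^{-1}$. Then
\[
1-Ug=2(1+iH)^{-1}(iH+iX)(1+iX)^{-1}.
\]
We claim that for invertible $H+X$
\[
\tr\log(1-Ug)=\tr\log(1-U)+\tr\log(iH+iX)-\tr\log(1+iX).
\]
Indeed, replace $iH$ by a matrix $Z$ with $Z+Z^*>0$. Then $U$ is a strict contraction, and all four matrices have spectrum in the right half-plane. The two sides are continuous in $(Z,X)$, differ by an element of $2\pi i\Z$, and agree at $Z=1$, $X=0$. Letting $Z\to iH$ proves the claim. The claim and its complex conjugate give
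\begin{equation}\label{coc}
C_g(H):=\frac{F_k(Ug)}{F_k(U)}=\frac{\det[(iX+iH)^z(-iX-iH)^w]}{\det[(1+iX)^z(1-iX)^w]}.
\end{equation}

When $H=H_k$ is distributed according to $\mu^{(s)}$, the law of $U$ is proportional to $|F_k|^2$ times the Haar measure. Hence $C_g(H_k)$ is square-integrable. Let $\varphi$ be the average of $C_g$ over conjugations by $U(k)$. The functional equation for characters,
\[
\int_{U(k)}P_\lambda(VUV^{-1}g)\,dV=P_\lambda(U)\frac{P_\lambda(g)}{P_\lambda(1^k)},
\]
shows that $\FF_k\varphi(\lambda)=P_\lambda(g)/P_\lambda(1^k)$. The measure $\mu_{\zeta,k}$ is invariant under conjugation. So \eqref{dense}, the branching rule and \eqref{voic} give
\begin{equation}\label{sph}
\FF\,\E[C_g(H_k)\,|\,\zeta]=\det\Phi_\omega(g).
\end{equation}
By \eqref{coc}, this is the required formula.

The functions $\omega\mapsto\det\Phi_\omega(g)$ are bounded, include the constant $1$, and generate the $\sigma$-algebra of $\omega$. Their family is closed under products and complex conjugation. It is therefore total, and so is its preimage under $\FF$.

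In the realization of \cite[\S4]{Ol1}, with $U$ replaced by $-U$, the representation $T_{zw}$ acts in $L_2(\mu^{(s)})$. The diagonal subgroup $U(\infty)$ acts by conjugating the matrix, the distinguished vector is $1$, and $T_{zw}(g,e)1=C_g$. The invariant vectors form $L_2(\PP^{(s)})$, and the projection of $T_{zw}(g,e)1$ onto them is $\E[C_g|\zeta]$. In the direct integral of irreducible spherical representations over $\MM^{zw}$, the same projection is $\det\Phi_\omega(g)$. By \eqref{sph} the spherical transform agrees with $\FF$ on a total family, and hence everywhere.
\end{proof}

For Theorem~\ref{t4} we start with one particle.

\begin{proposition}\label{p:one}
The operator $\FF_1$ takes the semigroup $p_t^{(s)}$ to the semigroup $\hat p_t^{\,z,w}$.
\end{proposition}

\begin{proof}
Let $c(l)$ be the Fourier coefficients of $f$. By \eqref{kadell}, $(l+1+w)c(l+1)=(l-z)c(l)$. The two processes are reversible with respect to $\PP_1^{(s)}$ and $\MM_1^{zw}$. Their Dirichlet forms are the closures of
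\begin{gather*}
\mathcal E(\varphi)=\int(1+h^2)|\varphi'(h)|^2\,d\PP_1^{(s)},\\
\widehat{\mathcal E}(\gamma)=\sum_l|l-z|^2\,|\gamma(l+1)-\gamma(l)|^2\,\MM^{zw}_1(l),
\end{gather*}
defined on $C_c^\infty(\R)$ and on finitely supported sequences respectively.

Each closure contains every square-integrable function of finite energy. To see this, use the cutoffs $\chi(L^{-1}\log(1+h^2))$ and $\chi(L^{-1}\log(1+l^2))$, where $\chi\in C_c^\infty(\R)$ equals $1$ near zero. Their energy densities are uniformly $O(L^{-2})$ as $L\to\infty$.

Consider the operator $\mathcal A=(1-u)\partial_u+z+w/u$ on the circle. Since $\mathcal Af=0$, we have for $u\ne1$
\[
|\mathcal A(\varphi f)|^2=|f|^2\,|1-u|^2\,|\partial_u\varphi|^2=|f|^2(1+h^2)|\varphi'(h)|^2 .
\]
Let $\gamma=\FF_1\varphi$, so that $\varphi f=\sum\gamma(l)c(l)u^l$. Suppose that $\varphi f$ is smooth on the whole circle. Then the $l$-th Fourier coefficient of $\mathcal A(\varphi f)$ is
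\[
(l+1+w)c(l+1)\gamma(l+1)-(l-z)c(l)\gamma(l)=(l-z)c(l)\bigl(\gamma(l+1)-\gamma(l)\bigr).
\]
Parseval's identity gives $\mathcal E(\varphi)=\widehat{\mathcal E}(\gamma)<\infty$. The smoothness assumption holds if $\varphi\in C_c^\infty(\R)$, and also if $\gamma$ has finite support. Thus $\FF_1$ and $\FF_1^{-1}$ each map a core of one form isometrically into the domain of the other. The closed forms correspond under $\FF_1$, and so do their semigroups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Let $\mathcal R$ be the operator $\FF_1$ with parameters $(z+N-1,w)$. We have
\[
\Delta(u)=\mathrm{const}\cdot\Delta(h)\prod_j(1-u_j)^{N-1},\qquad P_\lambda=\pm\det[u_j^{l_i}]/\Delta(u).
\]
For $\varphi_1,\dots,\varphi_N\in L_2(\PP_1^{(s+N-1)})$, apply Andr\'eief's identity to the numerator and the denominator of \eqref{FN}. This gives
\[
\FF_N\,\frac{\det[\varphi_i(h_j)]}{\Delta(h)}=\frac{\det[\mathcal R\varphi_i(l_j)]}{\det[(\mathcal Rh^{i-1})(l_j)]}
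=\mathrm{const}\cdot\frac{\det[\mathcal R\varphi_i(l_j)]}{\Delta(l)}.
\]
In the last step we used that $\mathcal Rh^i$ is a polynomial of degree $i$ for $i<N$, by Proposition~\ref{p:cap}.

Thus, after multiplication by the Vandermonde determinants, $\FF_N$ is a multiple of the $N$-th exterior power of $\mathcal R$. In the same sense, the semigroups \eqref{KM} are multiples of the exterior powers of the one-particle semigroups. Proposition~\ref{p:one} gives
\[
\FF_N\mathcal T_N(t)=e^{(d_N-\hat d_N)t}\,\widehat{\mathcal T}_N(t)\FF_N .
\]
Applying both sides to the constant $1$ shows that $d_N=\hat d_N$. By \eqref{dense} and \eqref{bdry} we get $\FF\mathcal T^{(s)}(t)=\widehat{\mathcal T}^{zw}(t)\FF$ on the dense subspace $\mathcal D$, and hence on $L_2(\PP^{(s)})$.
\end{proof}

\section{Concluding remarks: the range of parameters}

Theorem~\ref{t1} allows integer $z$ and $w$. For $z=w=0$ we have $K_{zw}=0$, and the theorem says that the sine kernel is the Fourier transform of the indicator of an interval. In general, the hypergeometric kernel measures the deviation from this indicator caused by the singularity of $\psi_{z,w}$ at the origin.

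Some restriction on $z,w$ is necessary in Theorem~\ref{t2}. For $z=w=0$ the measure $\MM^{zw}$ is a point mass, while $L_2(\PP^{(0)})$ is infinite-dimensional.

The measures of \cite{BO2} depend on four parameters $z,z',w,w'$. We have treated the principal series $z'=\bar z$, $w'=\bar w$, which is the case arising from the representations $T_{zw}$. The complementary series is not covered by our results.

\begin{thebibliography}{99}

\bibitem{As1} T. Assiotis, Hua--Pickrell diffusions and Feller processes on the boundary of the graph of spectra, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), 1251--1283.

\bibitem{As2} T. Assiotis, Random entire functions from random polynomials with real zeros, Adv. Math. 410 (2022), 108701.

\bibitem{As3} T. Assiotis, On a gateway between the Laguerre process and dynamics on partitions, ALEA Lat. Am. J. Probab. Math. Stat. 16 (2019), 1055--1076.

\bibitem{AN} T. Assiotis, J. Najnudel, The boundary of the orbital beta process, Mosc. Math. J. 21 (2021), 659--694.

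\bibitem{BD} A. Borodin, P. Deift, Fredholm determinants, Jimbo--Miwa--Ueno $\tau$-functions, and representation theory, Comm. Pure Appl. Math. 55 (2002), 1160--1230.

\bibitem{BO1} A. Borodin, G. Olshanski, Infinite random matrices and ergodic measures, Comm. Math. Phys. 223 (2001), 87--123.

\bibitem{BO2} A. Borodin, G. Olshanski, Harmonic analysis on the infinite-dimensional unitary group and determinantal point processes, Ann. of Math. 161 (2005), 1319--1422.

\bibitem{BO3} A. Borodin, G. Olshanski, Markov processes on the path space of the Gelfand--Tsetlin graph and on its boundary, J. Funct. Anal. 263 (2012), 248--303.

\bibitem{Buf} A. I. Bufetov, A Palm hierarchy for determinantal point processes with the confluent hypergeometric kernel, the decomposing measures in the problem of harmonic analysis on the infinite-dimensional unitary group, arXiv preprint, January 2024.

\bibitem{For} P. J. Forrester, Log-gases and random matrices, Princeton University Press, 2010.

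\bibitem{FR} P. J. Forrester, E. M. Rains, Jacobians and rank 1 perturbations relating to unitary Hessenberg matrices, Int. Math. Res. Not. (2006); arXiv:math/0505552.

\bibitem{Gor} S. M. Gorbunov, Unitary transform diagonalizing the confluent hypergeometric kernel, arXiv preprint, 2025.

\bibitem{Kad} K. W. J. Kadell, The Selberg--Jack symmetric functions, Adv. Math. 130 (1997), 33--102.

\bibitem{Koe} H. T. Koelink, On Jacobi and continuous Hahn polynomials, Proc. Amer. Math. Soc. 124 (1996), 887--898.

\bibitem{LV} Y. Li, B. Valk\'o, Operator level limit of the circular Jacobi $\beta$-ensemble, Random Matrices Theory Appl. 11 (2022); arXiv:2108.11039.

\bibitem{Mac} I. G. Macdonald, Symmetric functions and Hall polynomials, 2nd ed., Oxford University Press, 1995.

\bibitem{Ner} Yu. A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, Duke Math. J. 114 (2002), 239--266.

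\bibitem{OO1} A. Okounkov, G. Olshanski, Shifted Jack polynomials, binomial formula, and applications, Math. Res. Lett. 4 (1997), 69--78.

\bibitem{OO2} A. Okounkov, G. Olshanski, Asymptotics of Jack polynomials as the number of variables goes to infinity, Int. Math. Res. Not. (1998), no.~13, 641--682.

\bibitem{Ol1} G. Olshanski, The problem of harmonic analysis on the infinite-dimensional unitary group, J. Funct. Anal. 205 (2003), 464--524.

\bibitem{Ol2} G. Olshanski, Probability measures on dual objects to compact symmetric spaces and hypergeometric identities, Funct. Anal. Appl. 37 (2003), 281--301.

\bibitem{OV} G. Olshanski, A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, Amer. Math. Soc. Transl. Ser. 2, 175 (1996), 137--175.

\end{thebibliography}
\end{document}
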